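\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\form}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Identifiability of mean-field interaction kernels:\\
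a short proof by conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lang and Lu determined the function space in which a quadratic loss identifies
the interaction kernel of a mean-field equation: it is the $L^2$-closure of a
reproducing kernel Hilbert space (RKHS) built from the data. We give a short
proof. Draw two independent particles at a random time. The forward map of the
inverse problem is the conditional expectation given the time and the first
particle. Its adjoint is the conditional expectation given the separation of the
pair, and the range of this adjoint is exactly the RKHS. The argument covers
weighted and unweighted spaces, and radial and non-radial kernels. It uses no
bound on the reproducing kernel, no compactness, and neither Mercer's theorem
nor the spectral theorem. The data need not be continuous, and in the weighted
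space they need not have bounded support.
\end{abstract}

\noindent\textbf{Keywords:} mean-field equations, identifiability, RKHS,
conditional expectation.

\section{Introduction}

Many models of aggregation, swarming and opinion formation are specified by one
function, the kernel of the pairwise interaction \cite{CCY19,MT14}. Its recovery
from observations has been studied for finite systems \cite{LZTM19}, where
uniqueness comes from a coercivity condition \cite{LLMTZ21}, and for the
mean-field equation, where only the density of the particles is seen
\cite{LL22}.

For the mean-field equation, Lang and Lu \cite{LL} proved that the function
space of identifiability (FSOI) is the closure of the RKHS $\mH_k$ of a kernel
$k$ computed from the data. Their proof has five steps:
\begin{enumerate}\setlength\itemsep{0pt}
\item bound the quadratic part of the loss by Jensen's inequality;
\item rewrite it as the quadratic form of the integral operator $\mL_k$;
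\item show that $k$ is positive definite and continuous;
\item bound $k$ pointwise, to show that it is square-integrable;
\item diagonalize the compact operator $\mL_k$, and invoke a Mercer-type theorem
to turn its eigenfunctions into a basis of $\mH_k$.
\end{enumerate}
Later versions of the theorem, for other operators, keep this spectral approach
\cite{LLA22,CLLW22,LFL24,LiLu25}.

The shortest alternative we know of comes from general RKHS theory. It replaces
step 5 by the factorization $\mL_k=JJ^*$, where $J$ is the inclusion of $\mH_k$
in $L^2$ (see \cite[Theorem 4.26]{SC08} and \cite[Proposition 5]{CDT05}). One
must then prove that $J$ is bounded, compute $J^*$, and still carry out step 2
to return to the loss. Boundedness of $J$ is obtained from the integrability of
$k$ on the diagonal, which takes the estimate of step 4, or from the boundedness
of $\mL_k$ by a truncation argument.

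This note shows that the idea of step 1 is enough if it is used in both
directions. Lang and Lu write the forward map $A$ as a conditional expectation.
We observe that the \emph{reverse} conditional expectation, which is $A^*$ by
the tower property, has range $\mH_k$. Hence $\mH_k^\perp=\ker A$, which is the
theorem. The operator $\mL_k$ plays no part in this deduction. The facts that
the other proofs establish beforehand (that $k$ is positive definite, that
$\mH_k\subset L^2$, and that $\mL_k$ is bounded and represents the loss) are
read off from the same identity.

The tools are classical. The description of an RKHS by a feature map can be
found in \cite{Saitoh97}, \cite[Proposition 1]{CDT05} and
\cite[Theorem 4.21]{SC08}. Our Lemma~\ref{lem:key} is an instance of the
abstract scheme of \cite{CDT05}, which is the closest earlier argument. The
study of identifiability through the null space of a conditional expectation is
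standard in instrumental regression \cite{ST06}. Our contribution is to take the
space in which the loss is measured as the feature space, and to notice that the
scheme then reduces to conditioning. No result of \cite{LL} is used.

Section~\ref{sec:main} sets up the problem and summarizes the results.
Section~\ref{sec:radial} contains the proof for radial kernels, and
Section~\ref{sec:nonradial} treats non-radial ones. Section~\ref{sec:comp}
derives the ill-posedness of the inversion. Appendix~\ref{sec:app} proves the
one fact about RKHSs that we need. Table~\ref{tab:notation} lists the four
settings.

\begin{table}[htb]
\centering
\caption{Notation. In \cite{LL}, the symbols $\rho,G,R,F,Q$ carry a bar and a
subscript $T$.}\label{tab:notation}
\smallskip
\begin{tabular}{lll}
\toprule
 & Radial & Non-radial\\
\midrule
Unknown $\psi$ & scalar function of $r>0$ & vector field on $\R^d$\\
Interaction kernel $K_\psi(y)$ & $\psi(|y|)\,y/|y|$ & $\psi(y)$\\
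Exploration density $\rho$ & density of $|X-X'|$ & density of $X-X'$\\
Kernel $k$, unweighted space ($w=1$) & $G$ & $F$\\
Kernel $k$, weighted space ($w=\rho$) & $R=G/(\rho\otimes\rho)$
 & $Q=F/(\rho\otimes\rho)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}\label{sec:main}

The data consist of a solution $u$ of the mean-field equation with true kernel
$\phi$,
\begin{equation}\label{eq:MFE}
\partial_t u=\nu\Delta u+\operatorname{div}[u\,(K_\phi*u)],
\qquad (x,t)\in\R^d\times[0,T].
\end{equation}

\begin{assumption}\label{ass:u}
The function $u$ is Borel measurable, $0\le u\le C_u$, and
$\int u(x,t)\,dx=1$ for every $t$.
\end{assumption}

In \cite{LL}, $u$ is also required to be continuous and to have bounded support,
meaning that all the functions $u(\cdot,t)$ vanish outside one ball.

\subsection{The loss functional}

Let $m$ be the probability measure $T^{-1}u(x,t)\,dx\,dt$. Define
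\[
V=L^2(m;\R^d),\qquad A\psi=K_\psi*u,\qquad
\form{\psi,\varphi}=\ip{A\psi,A\varphi}_V .
\]
For $K_\psi=\nabla\Psi$, the loss of \cite{LL22,LL} is, up to moving spatial
derivatives onto the last factor,
\[
\mE(\psi)=\|A\psi\|_V^2+\frac2T\int_0^T\!\!\int_{\R^d}
(\partial_tu-\nu\Delta u)\,(\Psi*u)\,dx\,dt .
\]
By \eqref{eq:MFE}, $\partial_tu-\nu\Delta u=\operatorname{div}[u\,A\phi]$. Since
$\nabla(\Psi*u)=A\psi$, an integration by parts gives
\begin{equation}\label{eq:loss}
\mE(\psi)=\form{\psi,\psi}-2\form{\psi,\phi}
=\|A(\psi-\phi)\|_V^2-\|A\phi\|_V^2 .
\end{equation}
For weak solutions and merely square-integrable kernels, \eqref{eq:loss} is the
definition of the loss, as in \cite[Definition 2.2]{LL}. We make no further use
of the equation.

\subsection{Function spaces and reproducing kernels}

Let $\tau$ be uniform on $[0,T]$. Given $\tau=t$, let $X$ and $X'$ be
independent with density $u(\cdot,t)$. Put
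\[
Z=(X,\tau),\qquad Y=X-X'.
\]
Then $Z$ has law $m$, and $(Z,Y)$ has law
\begin{equation}\label{eq:law}
u(x-y,t)\,dy\;m(dx,dt).
\end{equation}
Let $\Sph$ be the unit sphere of $\R^d$ with its surface measure (counting
measure if $d=1$). The \emph{exploration density} is the density of $|Y|$ in the
radial case, and that of $Y$ in the non-radial case:
\[
\rho(r)=r^{d-1}\int\!\!\int_{\Sph}u(x-r\xi,t)\,d\xi\,dm,
\qquad\text{respectively}\qquad
\rho(y)=\int u(x-y,t)\,dm .
\]
Let $\mX=\{\rho>0\}$. We treat the unweighted and weighted spaces together by
writing
\[
L^2_w=L^2(\mX,w(r)\,dr),\qquad w=1\ \text{ or }\ w=\rho,
\]
with inner product $\ip{\cdot,\cdot}_w$. Its elements are extended by zero
outside $\mX$, and are $\R^d$-valued in the non-radial case. Throughout, we
suppose that Assumption~\ref{ass:u} holds and that
\begin{equation}\label{eq:c}
\rho\le c\,w\quad\text{for some constant }c.
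\end{equation}
This is automatic if $w=\rho$, and also in the non-radial case, where
$\rho\le C_u$. In the remaining case it holds whenever $u$ has bounded support,
because $\rho(r)\le C_u|\Sph|r^{d-1}$ and $\mX$ is then bounded. So all data
allowed in \cite{LL} are covered.

The reproducing kernels of \cite{LL} are built from
\begin{align*}
G(r,s)&=(rs)^{d-1}\int\!\!\int_{\Sph}\!\int_{\Sph}
\xi\cdot\eta\;u(x-r\xi,t)\,u(x-s\eta,t)\,d\xi\,d\eta\,dm,\\
F(y,y')&=\int u(x-y,t)\,u(x-y',t)\,dm .
\end{align*}
On $\mX\times\mX$, set $k=G/(w\otimes w)$ in the radial case and
$k=F/(w\otimes w)$ in the non-radial case. We write $\mH_k$ for the RKHS of $k$,
$\overline{\mH_k}$ for its closure in $L^2_w$, and
\[
\mL_kf(r)=\int_{\mX}k(r,s)f(s)\,w(s)\,ds .
\]
That these objects are well defined will be part of the conclusion.

\subsection{The notion of identifiability}

\begin{definition}
\emph{Identifiability holds} in a linear subspace $\mH\subset L^2_w$ if,
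whenever $\phi\in\mH$, the loss \eqref{eq:loss} has $\phi$ as its only minimizer
in $\mH$.
\end{definition}

Let $\mN=\{f\in L^2_w:Af=0\}$. By \eqref{eq:loss}, for $\phi\in\mH$ the
minimizers in $\mH$ form the set $\phi+(\mH\cap\mN)$. Therefore
\begin{equation}\label{eq:crit}
\text{identifiability holds in }\mH\iff\mH\cap\mN=\{0\}.
\end{equation}

The FSOI is defined in \cite{LL} as the largest subspace in which
identifiability holds. Here ``largest'' has to mean that the subspace cannot be
enlarged. Indeed, if $f\notin\mN$ and $0\ne n\in\mN$, then identifiability holds
on the lines spanned by $f$ and by $f+n$, but in no subspace containing both.
Later work singles out one maximal subspace by defining the FSOI as
$(\ker\mL_k)^\perp$ \cite[Definition 2.1]{LFL24}. We prove the theorem in both
senses.

\subsection{Summary of the results}

We prove the following in each of the four settings of
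Table~\ref{tab:notation}.
\begin{itemize}\setlength\itemsep{0pt}
\item The FSOI is $\overline{\mH_k}$ (Theorems~\ref{thm:FSOI} and
\ref{thm:nonradial}).
\item Identifiability in all of $L^2_w$, strict positivity of $\mL_k$ and
density of $\mH_k$ are equivalent. On spans of eigenfunctions, the bilinear form
and the RKHS norm are given explicitly by the eigenvalues
(Theorems~\ref{thm:full} and \ref{thm:nonradial}).
\item If $u$ has bounded support, then $\mL_k$ is compact, and inversion on any
infinite-dimensional subspace is ill-posed (Theorem~\ref{thm:ill}).
\end{itemize}
The first two items make up the main theorem of Lang and Lu
\cite[Theorems 3.5--3.7 and 4.1]{LL}. Their proofs do not depend on the third.

\section{Radial interaction kernels}\label{sec:radial}

\subsection{The RKHS is the range of the adjoint}

For $r\in\mX$ and $v\in V$, define
\begin{equation}\label{eq:S}
g_r(x,t)=r^{d-1}\int_{\Sph}\xi\,u(x-r\xi,t)\,d\xi,
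\qquad
Sv(r)=\frac{\ip{g_r,v}_V}{w(r)} .
\end{equation}
Each $g_r$ is a bounded function, so it belongs to $V$.

\begin{lemma}\label{lem:key}
\leavevmode
\begin{itemize}\setlength\itemsep{0pt}
\item[(i)] The maps $A:L^2_w\to V$ and $S:V\to L^2_w$ are bounded, and
\begin{equation}\label{eq:adj}
\ip{Af,v}_V=\ip{f,Sv}_w\qquad\text{for all }f\in L^2_w,\ v\in V.
\end{equation}
\item[(ii)] The kernel $k$ is positive definite, and $\mH_k=\{Sv:v\in V\}$.
\item[(iii)] For $f\in L^2_w$, we have $\mL_kf=SAf$ at every point of $\mX$, and
$\|\mL_kf\|_{\mH_k}=\|Af\|_V$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\Theta=Y/|Y|$. By \eqref{eq:law} in polar coordinates, $(Z,|Y|,\Theta)$
has density $r^{d-1}u(x-r\xi,t)$ with respect to $dm\,dr\,d\xi$. The marginal
densities of $Z$ and $|Y|$ are $1$ and $\rho$. The variables $f(|Y|)$ and $v(Z)$
are square-integrable, the former by \eqref{eq:c}. The formula for conditional
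densities thus gives
\begin{equation}\label{eq:cond}
\E\big[f(|Y|)\,\Theta\;\big|\;Z\big]=Af(Z),
\qquad
\E\big[\Theta\cdot v(Z)\;\big|\;|Y|=r\big]
=\frac{\ip{g_r,v}_V}{\rho(r)}=\frac{w(r)}{\rho(r)}\,Sv(r).
\end{equation}
Conditioning does not increase $L^2$ norms, and $|\Theta|=1$. With \eqref{eq:c},
this yields
\[
\|Af\|_V^2\le\int_{\mX} f^2\rho\le c\,\|f\|_w^2,
\qquad
\|Sv\|_w^2\le c\int_{\mX}\Big(\frac w\rho\,Sv\Big)^2\rho\le c\,\|v\|_V^2 .
\]
By \eqref{eq:cond} and the tower property, both sides of \eqref{eq:adj} equal
$\E[f(|Y|)\,\Theta\cdot v(Z)]$.

(ii) Put $\gamma_r=g_r/w(r)$. The definition of $G$ reads
$G(r,s)=\ip{g_r,g_s}_V$. Hence $k(r,s)=\ip{\gamma_r,\gamma_s}_V$ and
$Sv(r)=\ip{\gamma_r,v}_V$, and Lemma~\ref{lem:feature} applies.

(iii) Since $S\gamma_r=k(r,\cdot)$, identity \eqref{eq:adj} with $v=\gamma_r$
says that $SAf(r)=\mL_kf(r)$. The same identity shows that $Af$ is orthogonal to
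every $v$ with $Sv\equiv0$. So $\|SAf\|_{\mH_k}=\|Af\|_V$ by
Lemma~\ref{lem:feature}.
\end{proof}

\subsection{Identifiability in the unweighted and weighted spaces}

\begin{theorem}[Function space of identifiability]\label{thm:FSOI}
There is an orthogonal decomposition
\[
L^2_w=\overline{\mH_k}\oplus\mN,\qquad\text{and}\qquad \mN=\ker\mL_k .
\]
Identifiability holds in $\overline{\mH_k}$ and in all its subspaces. It fails
in every subspace of $L^2_w$ that properly contains $\overline{\mH_k}$. Thus
$\overline{\mH_k}$ is the FSOI.
\end{theorem}

\begin{proof}
By parts (i) and (ii) of Lemma~\ref{lem:key},
\[
f\perp\mH_k\iff\ip{Af,v}_V=0\ \text{ for all }v\in V\iff f\in\mN .
\]
This is the decomposition. In particular $\overline{\mH_k}\cap\mN=\{0\}$. A
strictly larger subspace contains some $h+n$ with $h\in\overline{\mH_k}$ and
$0\neq n\in\mN$, so it contains $n$. Both claims on identifiability now follow
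from \eqref{eq:crit}. Finally, $\mL_k=A^*A$ by part (iii), so
$\ker\mL_k=\ker A=\mN$.
\end{proof}

In the next statement, an eigenfunction $\varphi$ of $\mL_k$ with eigenvalue
$\lambda>0$ is represented by the everywhere defined function
$\lambda^{-1}\mL_k\varphi$. When $u$ is continuous, this is its continuous
representative, because $\rho$ and all the functions $Sv$ are then continuous on
$\mX$ by dominated convergence.

\begin{theorem}[Identifiability in the whole space]\label{thm:full}
These three conditions are equivalent:
\begin{itemize}\setlength\itemsep{0pt}
\item[(a)] identifiability holds in $L^2_w$;
\item[(b)] $\ip{\mL_kf,f}_w>0$ for every nonzero $f\in L^2_w$;
\item[(c)] $\mH_k$ is dense in $L^2_w$.
\end{itemize}
Whether or not they hold, let $\varphi_1,\dots,\varphi_n$ be orthonormal
eigenfunctions of $\mL_k$ with eigenvalues $\lambda_i>0$, and let
$\psi=\sum_i a_i\varphi_i$. Then $\psi\in\mH_k$ and
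\begin{equation}\label{eq:norms}
\|\psi\|_w^2=\sum_i a_i^2,\qquad
\form{\psi,\psi}=\sum_i\lambda_ia_i^2,\qquad
\|\psi\|_{\mH_k}^2=\sum_i\lambda_i^{-1}a_i^2 .
\end{equation}
In particular, $\form{\psi,\psi}\ge(\min_i\lambda_i)\,\|\psi\|_w^2$.
\end{theorem}

\begin{proof}
Since $\mL_k=A^*A$, we have $\ip{\mL_kf,f}_w=\|Af\|_V^2=\form{f,f}$. Each
condition now says that $\mN=\{0\}$: (a) by \eqref{eq:crit}, (b) by this
identity, and (c) by Theorem~\ref{thm:FSOI}.

The first two formulas in \eqref{eq:norms} follow from orthonormality and the
same identity. For the third, write $\psi=\mL_kf$ with
$f=\sum_i\lambda_i^{-1}a_i\varphi_i$. By Lemma~\ref{lem:key}(iii),
\[
\|\psi\|_{\mH_k}^2=\|Af\|_V^2=\ip{\psi,f}_w=\sum_i\lambda_i^{-1}a_i^2 .
\qedhere
\]
\end{proof}

\begin{remark}[The coercivity constant]
Taking $\psi=\varphi_i$ shows that $\min_i\lambda_i$ is the best constant. It is
the value given in \cite[Remark 3.8]{LL}. The value $\min_i\sqrt{\lambda_i}$
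printed in \cite[Theorems 3.6 and 3.7]{LL} is the constant for the inequality
between $\form{\psi,\psi}^{1/2}$ and $\|\psi\|_w$.
\end{remark}

\section{Non-radial interaction kernels}\label{sec:nonradial}

Now $L^2_w$ consists of all square-integrable vector fields on $\mX$, as in
\cite[Theorem 4.1]{LL}. The kernel $k$ is scalar and acts on each component. So
$\mL_k$ is applied componentwise, and $\mH_k$ denotes the orthogonal sum of $d$
copies of the scalar RKHS.

\begin{theorem}[Non-radial kernels]\label{thm:nonradial}
Theorems~\ref{thm:FSOI} and \ref{thm:full} hold for non-radial kernels, with
$k=F$ if $w=1$ and with $k=Q$ if $w=\rho$.
\end{theorem}

\begin{proof}
Replace \eqref{eq:S} by
\[
g_y(x,t)=u(x-y,t),\qquad Sv(y)=\frac1{w(y)}\int g_y\,v\,dm\in\R^d .
\]
By \eqref{eq:law}, the two formulas in \eqref{eq:cond} become
\[
\E[f(Y)\mid Z]=Af(Z),\qquad
\E[v(Z)\mid Y=y]=\frac{w(y)}{\rho(y)}\,Sv(y).
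\]
They give Lemma~\ref{lem:key}(i) as before, with both sides of \eqref{eq:adj}
equal to $\E[f(Y)\cdot v(Z)]$. The maps $A$ and $S$ act componentwise, and
$F(y,y')=\ip{g_y,g_{y'}}_{L^2(m)}$. Hence the proofs of (ii) and (iii) apply to
each component, with $\gamma_y=g_y/w(y)\in L^2(m)$. The two theorems were
deduced from Lemma~\ref{lem:key} and \eqref{eq:crit} alone.
\end{proof}

\begin{remark}[Gradient fields]
One may restrict the unknown to a closed subspace $W\subset L^2_w$, such as the
closure of the gradient fields. If $P$ is the orthogonal projection onto $W$,
then $(A|_W)^*=PS$. The same proof gives
$W=\overline{P\mH_k}\oplus(\mN\cap W)$.
\end{remark}

Data with unbounded support were left for future work in
\cite[Remark 3.11]{LL}. In the weighted space, the theorems above include them.
The next example shows that an argument through compactness cannot do so.

\begin{example}[A non-compact operator]
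Let $d=1$, $w=\rho$ and $u(x,t)=1/(\pi(1+x^2))$, the Cauchy density considered
in \cite[Example 4.4]{LL}. Assumption~\ref{ass:u} holds, so
Theorem~\ref{thm:nonradial} applies. Let $f_n=\mathbf 1_{(n,\infty)}$. Since $Y$
has the law of $2X$,
\[
\|f_n\|_w^2=\tfrac1\pi\arctan\tfrac2n\le\tfrac2\pi\arctan\tfrac1n
=2\,\Prob(X>n).
\]
For $x>n$ we have $Af_n(x,t)=\Prob(X'<x-n)\ge\frac12$. Hence
\[
\ip{\mL_Qf_n,f_n}_w=\|Af_n\|_V^2\ge\tfrac14\Prob(X>n)\ge\tfrac18\|f_n\|_w^2 .
\]
The unit vectors $f_n/\|f_n\|_w$ tend weakly to zero, because their supports
move off to infinity. So $\mL_Q$ is not compact.
\end{example}

\section{Consequences for computation}\label{sec:comp}

For data with bounded support, formula \eqref{eq:S} also explains why
regularization is needed.

\begin{theorem}[Ill-posedness]\label{thm:ill}
Suppose that $u$ has bounded support. In each of the four settings, $\mL_k$ is
compact, and $\overline{\mH_k}$ is the closed span of its eigenfunctions with
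positive eigenvalues. Moreover, there is a constant $C$ such that every
$n$-dimensional subspace of $L^2_w$ contains a unit vector $f$ with
$\form{f,f}\le C/n$.
\end{theorem}

\begin{proof}
The set $\mX$ is bounded, so $|g_r|\le M$ for all $r\in\mX$ and some constant
$M$. Also $\int|g_r|\,dm\le\rho(r)$. For an orthonormal basis $(e_j)$ of $V$,
Parseval's identity and \eqref{eq:c} give
\[
\sum_j\|Se_j\|_w^2=\int_{\mX}\frac1{w(r)}\int|g_r|^2\,dm\,dr
\le M\int_{\mX}\frac\rho w\le Mc\,|\mX| ,
\]
with an extra factor $d$ in the non-radial case. Thus $S$ and its adjoint $A$
are Hilbert--Schmidt, and $\mL_k=A^*A$ is compact. By the spectral theorem, the
eigenfunctions with positive eigenvalues have closed span
$(\ker\mL_k)^\perp=\overline{\mH_k}$. If $f_1,\dots,f_n$ are orthonormal, then
$\sum_j\form{f_j,f_j}\le\|A\|_{\mathrm{HS}}^2=:C$, so some term is at most
$C/n$.
\end{proof}

In least squares with $n$ basis functions, the smallest eigenvalue of the normal
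matrix relative to the Gram matrix is therefore at most $C/n$, whichever basis
is chosen. The bilinear form is not coercive on any infinite-dimensional
subspace, even one in which identifiability holds.

\appendix
\section{Review of RKHS}\label{sec:app}

A symmetric kernel $k$ on a set $\mX$ is positive definite if all the matrices
$(k(r_i,r_j))_{i,j}$ are positive semidefinite. Its RKHS is the unique Hilbert
space $\mH_k$ of functions on $\mX$ that contains every $k(r,\cdot)$ and
satisfies $\ip{h,k(r,\cdot)}_{\mH_k}=h(r)$ for all $h\in\mH_k$ and $r\in\mX$
\cite{Aronszajn50}. The following fact is classical
\cite{Saitoh97,CDT05,SC08}.

\begin{lemma}\label{lem:feature}
Let $(\gamma_r)_{r\in\mX}$ be vectors in a real Hilbert space $V$. Put
$k(r,s)=\ip{\gamma_r,\gamma_s}$ and $Sv(r)=\ip{\gamma_r,v}$. Then $k$ is
positive definite, $\mH_k=\{Sv:v\in V\}$, and $\|Sv\|_{\mH_k}=\|v\|$ for all $v$
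in $V_0=\{v':Sv'\equiv0\}^\perp$.
\end{lemma}

\begin{proof}
Gram matrices are positive semidefinite. The subspace $\{v':Sv'\equiv0\}$ is the
orthogonal complement of the vectors $\gamma_r$. So $V_0$ contains every
$\gamma_r$, and $S$ maps $V_0$ bijectively onto $S(V)$. Give $S(V)$ the inner
product that makes this bijection an isometry. The resulting Hilbert space
contains $S\gamma_r=k(r,\cdot)$, and
$\ip{Sv,S\gamma_r}=\ip{v,\gamma_r}=Sv(r)$ for $v\in V_0$. It is therefore
$\mH_k$.
\end{proof}

{\small
\begin{thebibliography}{99}\setlength\itemsep{0pt}

\bibitem{Aronszajn50}
N.~Aronszajn.
Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{CDT05}
C.~Carmeli, E.~De~Vito, and A.~Toigo.
Reproducing kernel Hilbert spaces and Mercer theorem.
arXiv:math/0504071, 2005.

\bibitem{CCY19}
J.~A. Carrillo, K.~Craig, and Y.~Yao.
Aggregation-diffusion equations: dynamics, asymptotics, and singular limits.
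In \emph{Active Particles, Volume 2}, pages 65--108. Springer, 2019.

\bibitem{CLLW22}
N.~K. Chada, Q.~Lang, F.~Lu, and X.~Wang.
A data-adaptive prior for Bayesian learning of kernels in operators.
arXiv:2212.14163, 2022.

\bibitem{LL}
Q.~Lang and F.~Lu.
Identifiability of interaction kernels in mean-field equations of interacting
particles.
arXiv:2106.05565, 2021. Statement numbers refer to the revised version.

\bibitem{LL22}
Q.~Lang and F.~Lu.
Learning interaction kernels in mean-field equations of first-order systems of
interacting particles.
\emph{SIAM J. Sci. Comput.}, 44(1):A260--A285, 2022.

\bibitem{LFL24}
H.~Li, J.~Feng, and F.~Lu.
Scalable iterative data-adaptive RKHS regularization.
arXiv:2401.00656, 2024.

\bibitem{LiLu25}
H.~Li and F.~Lu.
Automatic reproducing kernel and regularization for learning convolution
kernels.
arXiv:2507.11944, 2025.

\bibitem{LLMTZ21}
Z.~Li, F.~Lu, M.~Maggioni, S.~Tang, and C.~Zhang.
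On the identifiability of interaction functions in systems of interacting
particles.
\emph{Stochastic Process. Appl.}, 132:135--163, 2021.

\bibitem{LLA22}
F.~Lu, Q.~Lang, and Q.~An.
Data adaptive RKHS Tikhonov regularization for learning kernels in operators.
In \emph{Mathematical and Scientific Machine Learning}, PMLR 190:158--172, 2022.

\bibitem{LZTM19}
F.~Lu, M.~Zhong, S.~Tang, and M.~Maggioni.
Nonparametric inference of interaction laws in systems of agents from trajectory
data.
\emph{Proc. Natl. Acad. Sci. USA}, 116(29):14424--14433, 2019.

\bibitem{MT14}
S.~Motsch and E.~Tadmor.
Heterophilious dynamics enhances consensus.
\emph{SIAM Review}, 56(4):577--621, 2014.

\bibitem{Saitoh97}
S.~Saitoh.
\emph{Integral Transforms, Reproducing Kernels and Their Applications}.
Longman, 1997.

\bibitem{ST06}
T.~A. Severini and G.~Tripathi.
Some identification issues in nonparametric linear models with endogenous
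regressors.
\emph{Econometric Theory}, 22:258--278, 2006.

\bibitem{SC08}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}.
Springer, 2008.

\end{thebibliography}
}

\end{document}
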